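# The cost of lock-ups in portfolios of rolling fixed-term securities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a power-utility investor who trades a bank account and a stock and may, at any time, buy a security that is redeemed after a fixed term $L$ and cannot be sold earlier. Market coefficients are constant, liquid wealth must stay non-negative, the opening maturity ladder can be chosen, and contracts outstanding at the horizon are marked to market. We determine the cost of the lock-up as $L\downarrow0$, optimized over all adapted ladders. If the security carries unhedgeable risk and its frictionless weight lies strictly between zero and one, the cost is asymptotic to an explicit constant times $L^2\log^2(1/L)$. If the solvency requirement binds strictly and the frictionless holding has non-zero volatility, the cost has exact order $L\log^{3/2}(1/L)$. In the same two regimes, buying on a fixed number of equally spaced dates per term costs at least order $L$ and $\sqrt L$, respectively.

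## 1 Introduction

**Motivation.** Havrylenko (2025) asks how much an investor should put into a fixed-term security and what access to it is worth. In that framework the security is hedgeable and is bought once. Insurers and pension funds buy such securities repeatedly. They hold a *ladder* of contracts with different redemption dates, and they reduce their position by not reinvesting what matures.

Each adjustment leaves a gap or a lump in the ladder, which returns one term later and constrains the next adjustment. The state of the problem is therefore the entire ladder. We know of no earlier result that determines even the order of the optimal cost of this friction.

**Goal.** We ask how much welfare a lock-up destroys when the ladder is managed optimally, and which ladders come close to this minimum. We treat hedgeable and unhedgeable securities in the limit of a short term.

**Literature overview.** Three groups of papers are closest to this one.

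*Fixed-term and illiquid assets.* Desmettre and Seifried (2016), Chen et al. (2023) and Havrylenko (2025) study a single purchase. Ang et al. (2014) use random trading dates, and Gourier et al. (2022) use random calls and distributions. Dimmock et al. (2024) show in a calibrated model that staggering lock-up expirations raises welfare. In our problem the expiry schedule is generated by the investor's own purchases and is optimized.

*Small frictions.* Rogers (2001) studies rebalancing at fixed intervals, and Janeček and Shreve (2004) study small transaction costs. Such problems reduce locally to finite-dimensional tracking problems; see Cai et al. (2017). We also pass to a tracking problem, with a change of measure as in Guasoni and Robertson (2012), but it remains infinite-dimensional.

*Matching.* Our logarithms arise because all scales contribute, as in random matching. For dynamic matching on the line, Kanoria (2025) gives a hierarchical policy and a logarithmic lower bound. Kanoria (2026) attains that order through cancellation across scales. Our upper bound shares the hierarchy and the cancellation, and its ladders are dynamic versions of the cascades of Mandelbrot (1974). Ambrosio et al. (2019) obtain a sharp matching constant by semigroup smoothing. We use the up-right matching theorem of Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988) as an input.

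**Contribution.** We work with power utility, constant coefficients, a freely chosen opening ladder and marking to market at the horizon. Let $\mathcal C(L)$ be the fraction of initial wealth lost through the lock-up. Let $\alpha>0$ be the security's premium, $w$ its frictionless weight, $a$ the volatility of the frictionless number of units, and $\mathcal D$ the duration of the investor's spending.

If the security has unhedgeable risk and $w<1$, we prove that
$$\mathcal C(L)\sim\frac{3}{8\pi^2}\,\alpha w\mathcal D\,|a|^4L^2\log^2(1/L).$$
If the solvency requirement binds strictly and $a\ne0$, we prove that
$$\mathcal C(L)\asymp L\log^{3/2}(1/L).$$
The second regime contains the hedgeable securities and term deposits of Havrylenko (2025, Section 4), provided $\alpha>0$ and $a\neq0$. The lower bounds hold for all admissible strategies, and the upper bounds are constructive.

**Paper structure.** Section 2 sets up the problem. Section 3 develops the bounds and states the main theorem. Section 4 derives the illiquidity premium and treats fixed purchase calendars. Section 5 discusses extensions, and Section 6 concludes. The proofs are in Appendices A and B.

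## 2 Portfolio optimization framework

Let $W=(W_1,W_2)$ be a Wiener process with its augmented filtration. The bank account earns $r\ge0$. The stock and the issue price of the fixed-term security satisfy
$$dS=S(\mu\,dt+\sigma\,dW_1),\qquad dF=F(\mu_F\,dt+\sigma_\parallel dW_1+\sigma_\perp dW_2),$$
with $\sigma>0$ and $\sigma_\perp\ge0$. A unit bought at $t$ costs $F(t)$, cannot be sold, and pays $F(t+L)$ at $t+L$. It is hedgeable if $\sigma_\perp=0$. We put $\gamma_1=(\mu-r)/\sigma$ and assume
$$\alpha:=\mu_F-r-\sigma_\parallel\gamma_1>0.$$

Cumulative purchases form an adapted, non-decreasing, right-continuous process $K$ on $[-L,T]$. Its restriction to $[-L,0]$ is the opening ladder, which the investor chooses at time $0$ at the unit price $F(0)$. The number of units held is
$$\psi(t)=K(t)-K(t-L).\tag{2.1}$$
The amount $\Pi$ in the stock and the consumption rate $c\ge0$ are progressively measurable, with $\int_0^T(\Pi^2+c)\,dt<\infty$. Total wealth starts at $v_0>0$ and satisfies
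$$dV=(rV+\gamma_1\Theta_1+\alpha\psi F-c)\,dt+\Theta\cdot dW,\qquad \Theta=(\sigma\Pi+\sigma_\parallel\psi F,\ \sigma_\perp\psi F).\tag{2.2}$$
A strategy is *admissible* if liquid wealth $X=V-\psi F$ is non-negative on $[0,T]$. For $p<1$, $p\neq0$, the value function is
$$\mathcal V_L(v_0)=\sup_{\Pi,c,K}\mathbb E\Big[\int_0^T\frac{c(t)^p}{p}\,dt+\frac{V(T)^p}{p}\Big].$$
Let $\mathcal V_0$ be the value when (2.1) is dropped and only $0\le\psi F\le V$ is required. The *cost of the lock-up* is defined by
$$\mathcal V_L(v_0)=\mathcal V_0\big((1-\mathcal C(L))v_0\big).$$

The benchmark is Merton's problem. Put $R=1-p$ and
$$w=\min\Big\{1,\frac{\alpha}{R\sigma_\perp^2}\Big\},\quad \lambda=\alpha-Rw\sigma_\perp^2,\quad \gamma=(\gamma_1,Rw\sigma_\perp),\quad \varrho=\frac pR\Big(r+\lambda+\frac{|\gamma|^2}{2R}\Big),$$
where $w=1$ if $\sigma_\perp=0$. Let $f'=-1-\varrho f$ with $f(T)=1$. Then $\mathcal V_0(v_0)=f(0)^Rv_0^p/p$, attained by
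$$\frac{dV^*}{V^*}=\Big(r+\lambda-\frac1f\Big)dt+\frac\gamma R\cdot(\gamma\,dt+dW),\qquad c^*=\frac{V^*}f,\qquad \psi^*=\frac{wV^*}F.$$
The process $\log\psi^*$ has a bounded deterministic drift and volatility
$$a=\big(\gamma_1/R-\sigma_\parallel,\ (w-1)\sigma_\perp\big).$$
We set $q(t)=\exp(-\int_0^t1/f)$ and $\mathcal D=\int_0^Tq\,dt$, and distinguish two regimes:

- *Interior regime:* $\alpha<R\sigma_\perp^2$. Then $w<1$, $\lambda=0$ and $a\ne0$.
- *Binding regime:* $\alpha>R\sigma_\perp^2$ and $a\ne0$. Then $w=1$ and $\lambda>0$.

Throughout, $L$ is small, $\ell=\log(1/L)$ and $\varepsilon=|a|\sqrt L$. Constants $C$ may depend on the model and on fixed auxiliary parameters, but not on $L$. The letter $\zeta$ denotes positive random variables all of whose moments are bounded uniformly in $L$. Both may change from line to line. We write $\|\cdot\|_j$ for the $j$-norm on $[0,1]$, and $\|\cdot\|=\|\cdot\|_2$.

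## 3 Methodology for determining the cost of the lock-up

### 3.1 Reduction to a tracking problem

Let $\hat{\mathbb P}$ be the measure under which $\hat W(t)=W(t)-(p/R)\gamma t$ is a Wiener process up to time $T+1$. For an admissible strategy define
$$\Xi=\frac V{V^*},\qquad\chi=\frac c{c^*},\qquad\Delta=\frac{\Theta-V\gamma/R}{V^*},\qquad Y=\frac{wV}F=\Xi\psi^*.$$
The process $Y$ is the target holding. The tracking errors are $x=\psi-Y$ and $\tilde x=x/Y$. We extend $Y$ and $\psi^*$ as constants to negative times, and continue $\log\psi^*$ past $T$ without drift. The *loss* of the strategy is
$$\mathcal L=\frac1p\Big(1-\hat{\mathbb E}\Big[\int_0^T\frac qf\chi^p\,dt+q(T)\Xi(T)^p\Big]\Big).$$

**Lemma 3.1 (Loss decomposition).** We have $\inf\mathcal L=(1-(1-\mathcal C(L))^p)/p$ and
$$d\Xi=\Delta\cdot d\hat W+\Big(\frac{\Xi-\chi}f-\frac{\lambda X}{V^*}\Big)dt,\qquad\Delta_2=\frac{\sigma_\perp w\,x}{\psi^*},\qquad\frac{\lambda X}{V^*}=-\frac{\lambda x}{\psi^*}.\tag{3.1}$$
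Let $\tau\le T$ be a stopping time with $\Xi>0$ on $[0,\tau]$ and $\hat{\mathbb E}[\Xi(\tau)^p+\int_0^\tau\Xi^{2p-2}|\Delta|^2dt]<\infty$. With $\Lambda(z)=z-1-(z^p-1)/p\ge0$,
$$\mathcal L=\hat{\mathbb E}\int_0^\tau q\,\Xi^p\Big[\frac{R|\Delta|^2}{2\Xi^2}+\frac{\Lambda(\chi/\Xi)}f+\frac{\lambda X}V\Big]dt+\mathcal R_\tau,\tag{3.2}$$
where
$$\mathcal R_\tau=\frac1p\hat{\mathbb E}\Big[q(\tau)\Xi(\tau)^p-\int_\tau^T\frac qf\chi^pdt-q(T)\Xi(T)^p\Big]\ge0.$$

For a function $z$, let $\operatorname{Osc}(z)$ be the sum of its oscillations over the intervals $[nL,(n+1)L]\cap[0,T]$.

**Lemma 3.2 (Localization).** Fix a small $\delta\in(0,1/16)$. Let $\tau$ be the first time $t$, capped at $T$, at which
$$|\Xi(t)-1|\ge\delta,\quad\text{or}\quad\psi^*(t)\notin(\sqrt\delta,1/\sqrt\delta),\quad\text{or}\quad\psi^*(t)\ge(1+\delta)\min_{[t-L,t]}\psi^*.$$
For strategies with $\mathcal L\to0$ as $L\downarrow0$, (3.2) applies and
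$$\hat{\mathbb E}\int_0^\tau|\Delta|^2dt\le C\mathcal L,\qquad\hat{\mathbb E}\int_0^\tau\Big(|\Xi-\chi|+\frac{\lambda X}{V^*}\Big)dt\le C\sqrt{\mathcal L},$$
$$\hat{\mathbb E}\big[1_{\{\tau=T\}}\operatorname{Osc}(Y-\psi^*)\big]\le C\sqrt{\mathcal L/L}.$$
Moreover, $\liminf_{L\downarrow0}\hat{\mathbb P}(\tau=T)\ge P_\delta$, where $P_\delta\to1$ as $\delta\downarrow0$.

For upper bounds we *complete* a purchase rule and a stopping time $\tau$ to a strategy. Up to $\tau$, the investor follows the rule, consumes $V/f$ and chooses $\Pi$ so that $\Delta_1=0$. Thus
$$d\Xi=(\psi/\psi^*-\Xi)(\lambda\,dt+\sigma_\perp w\,d\hat W_2).\tag{3.3}$$
After $\tau$, she makes no purchases, holds no stock and consumes at the rate $X(\tau)/(T+1)$.

**Lemma 3.3 (Completed strategies).** Suppose that $\Xi>0$, $|\tilde x|\le1$ and $X\ge\beta V$ on $[0,\tau]$, for a number $\beta\in(0,1]$. Then the completed strategy is admissible and, with $C$ independent of $\beta$,
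$$\mathcal L\le\hat{\mathbb E}\int_0^\tau q\,\Xi^p\Big(\frac R2\sigma_\perp^2w^2\tilde x^2+\lambda|\tilde x|\Big)dt+C\beta^{-|p|}\hat{\mathbb P}(\tau<T)^{3/4}.$$

We use grids $t_n=t_0+nL$, with $t_0=0$ unless stated otherwise, and write
$$Y_n=Y(t_n),\qquad B_n(s)=\varepsilon^{-1}a\cdot\big(\hat W(t_n+Ls)-\hat W(t_n)\big),\quad s\in[0,1].$$
The $B_n$ are independent Wiener processes under $\hat{\mathbb P}$.

### 3.2 The interior regime

Wrap time around the circle $\mathbb T=\mathbb R/\mathbb Z$, one turn per term. The ladder is then a positive measure on $\mathbb T$. Exact tracking would add white noise to it on every turn. The tracking error is the transport of mass that keeps the measure positive.

The next inequality measures the cost of this transport. Let $P_y$ be the Poisson semigroup on $\mathbb T$, with Fourier multipliers $e^{-2\pi|k|y}$.

**Lemma 3.4 (An inequality for positive harmonic functions).** Let $0<y_0<y_1$ and $g(y)=\frac6\pi\log(y/y_0)1_{[y_0,y_1]}(y)$. For $\delta>0$ and a finite positive measure $\nu$ on $\mathbb T$, put
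$$h(\cdot,y)=\delta+P_y\nu,\qquad m(y)=\int_{\mathbb T}h(s,y)^{-2}ds,\qquad\phi=-\int g(y)P_y\big[1/h(\cdot,y)\big]dy.$$
Then
$$\int\frac{g(y)m(y)}{4\pi y}\,dy-\frac14\|\phi'\|^2\ \ge\ \frac{3\log^2(y_1/y_0)}{4\pi^2(\delta+\nu(\mathbb T))^2}.$$

Write $\mathsf k=\frac3{8\pi^2}\alpha w\mathcal D|a|^4$.

**Proposition 3.5 (Lower bound).** In the interior regime, every family of admissible strategies satisfies $\liminf_{L\downarrow0}\mathcal L/(L^2\ell^2)\ge\mathsf k$.

For the converse we construct a purchase schedule $G_n$ for each term.

**Lemma 3.6 (Cascade schedules).** For each $\eta>0$ there are $\delta,C>0$ with the following property. For small $L$, there are piecewise linear functions $G_n$ on $[0,1]$, measurable with respect to $B_0,\dots,B_{n-1}$, with
$$G_0(s)=s,\qquad G_n(0)=0,\qquad G_n(1)=1,\qquad\delta\le G_n'\le CL^{-1/8}.$$
With $\xi_n=G_{n+1}-G_n-\varepsilon(B_n-B_n(1)G_n)$, they satisfy, for every $N\ge1$,
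$$\sum_{n<N}\hat{\mathbb E}\|\xi_n\|^2\le(1+\eta)\frac3{4\pi^2}N\varepsilon^4\ell^2,\qquad\sum_{n<N}\hat{\mathbb E}\|G_{n+1}-G_n\|_8^8\le CNL^4.\tag{3.4}$$

**Proposition 3.7 (Upper bound).** In the interior regime, fix $\eta\in(0,1/2)$ with $w(1+\eta)<1$. Start with $Y(0)$ units spread evenly over maturities, and buy according to
$$K(t_n+Ls)-K(t_n)=Y_nA_n(s),\qquad A_n(s)=\max_{s'\le s}\big(G_n(s')+\varepsilon B_n(s')\big).$$
Let $\tau$ be the first time, capped at $T$, at which $|\tilde x|$ or $|\Xi-1|$ reaches $\eta$. The completed strategy satisfies
$$\limsup_{L\downarrow0}\mathcal L/(L^2\ell^2)\le(1+\eta)(1-\eta)^{-|p|}\,\mathsf k.$$

### 3.3 The binding regime

Here solvency reads $\psi\le Y$, and the loss is linear in idle cash. Whenever the windows $(u_i-L,u_i]$ cover a period, total purchases in that period are at most $\sum_iY(u_i)$. We therefore study the cheapest covers.

A *chain* is a sequence $0=u_0\le u_1\le\dots\le u_j\le T$ with gaps at most $L$ and with at most three of $u_1,\dots,u_j$ in each $[nL,(n+1)L)$. Its *overlap* is $k=j-u_j/L$. For a bounded function $z$ that is constant on $(-\infty,0]$, put
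$$\bar z(t)=\frac1L\int_{t-L}^tz,\qquad\mathcal E(z)=\sum_{i=1}^j\big(z(u_i)-\bar z(u_i)\big).$$
The windows consist of the intervals $(u_{i-1},u_i]$ and remainders of total length $kL$. Hence
$$k\inf z\le\sum_i\bar z(u_i)-\frac1L\int_0^{u_j}z\le k\sup z,\qquad|\mathcal E(z)|\le6\operatorname{Osc}(z),\tag{3.5}$$
where extrema are taken over $[0,T]$.

**Lemma 3.8 (Sums along chains).** Let $a\neq0$.

(a) Simultaneously for all chains, $|\mathcal E(\psi^*)|\le\zeta\sqrt{k+1}\,\ell^{3/4}$.

(b) There is $c_1>0$ such that, for each integer $1\le m\le\ell^2$, some random chain with $u_j=L\lfloor T/L\rfloor$ and $k=m$ satisfies
$$\mathcal E(\psi^*)\le-c_1(\min\psi^*)\sqrt m\,\ell^{3/4}+\zeta\sqrt{m\ell}.$$

**Proposition 3.9 (Two-sided bound).** In the binding regime, $C^{-1}L\ell^{3/2}\le\inf\mathcal L\le CL\ell^{3/2}$.

### 3.4 Solution to the main problem

Lemma 3.1 gives $\mathcal C(L)\sim\inf\mathcal L$ whenever the latter tends to zero. Propositions 3.5, 3.7 (with $\eta\downarrow0$) and 3.9 therefore yield the main result.

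**Theorem 3.10 (Cost of the lock-up).** In the framework of Section 2, the following hold.

(i) If $0<\alpha<R\sigma_\perp^2$, then
$$\lim_{L\downarrow0}\frac{\mathcal C(L)}{L^2\log^2(1/L)}=\frac3{8\pi^2}\,\alpha w\mathcal D\,|a|^4.$$

(ii) If $\alpha>R\sigma_\perp^2$ and $a\ne0$, there is $C$ such that, for all small $L$,
$$C^{-1}L\log^{3/2}(1/L)\le\mathcal C(L)\le CL\log^{3/2}(1/L).$$

## 4 Explicit illiquidity premium and fixed calendars

Following Constantinides (1986), let the *illiquidity premium* $\mathcal P(L)$ be the reduction of $\mu_F$ in the benchmark problem that lowers its value to $\mathcal V_L(v_0)$.

**Corollary 4.1 (Illiquidity premium).** In the interior regime,
$$\mathcal P(L)\sim\frac3{8\pi^2}\,\alpha\,|a|^4L^2\log^2(1/L).$$
In the binding regime, $\mathcal P(L)\asymp L\log^{3/2}(1/L)$.

The interior formula does not depend on the horizon. The next result shows that neither rate can be reached by rolling over a single contract, or a fixed number of evenly staggered ones.

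**Proposition 4.2 (Fixed calendars).** Fix $n_0\in\mathbb N$, and allow $K$ to increase only at multiples of $L/n_0$, including in the opening ladder. For small $L$, the resulting cost is at least $L/C$ in the interior regime and at least $\sqrt L/C$ in the binding regime.

## 5 Potential extensions

One form of guarantee is covered directly. Let
$$\underline X(t)=\int_t^Te^{-r(s-t)}\underline c\,ds+e^{-r(T-t)}\underline V,\qquad \underline X(0)<v_0.$$
Suppose that utility is derived from $c-\underline c$ and $V(T)-\underline V$, and that solvency means $X\ge\underline X$. Then $V-\underline X$ satisfies (2.2) with consumption $c-\underline c$. All results hold with the cost measured as a fraction of $v_0-\underline X(0)$. Floors combined with utility of the gross amounts, as in Havrylenko (2025), are not covered.

We also leave open the constant in Theorem 3.10(ii), the cases $\alpha=R\sigma_\perp^2$ and $a=0$, general utilities, and several fixed-term securities. Our conventions at $0$ and $T$ isolate the cost of running a ladder from the costs of building it and winding it down. The results are asymptotic and give no numerical error bound for a particular $L$.

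## 6 Conclusion

For power utility and constant coefficients, we have found the short-term asymptotics of the cost of an optimally managed maturity ladder. In the interior regime the cost is an explicit multiple of $L^2\log^2(1/L)$, and cascade schedules approach it. In the binding regime its order is $L\log^{3/2}(1/L)$, and a ladder built from cheapest covers attains that order. In both regimes, choosing purchase dates freely improves on a fixed calendar by a power of $L$.

## References

- Ambrosio, L., F. Stra, and D. Trevisan (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 433–477.
- Ang, A., D. Papanikolaou, and M. Westerfield (2014). Portfolio choice with illiquid assets. *Management Sci.* 60, 2737–2761.
- Cai, J., M. Rosenbaum, and P. Tankov (2017). Asymptotic lower bounds for optimal tracking: a linear programming approach. *Ann. Appl. Probab.* 27, 2455–2514.
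- Chen, Z., Z. Li, and Y. Zeng (2023). Portfolio choice with illiquid asset for a loss-averse pension fund investor. *Insurance Math. Econom.* 108, 60–83.
- Constantinides, G. (1986). Capital market equilibrium with transaction costs. *J. Polit. Econ.* 94, 842–862.
- Desmettre, S. and F. Seifried (2016). Optimal asset allocation with fixed-term securities. *J. Econom. Dynam. Control* 66, 1–19.
- Dimmock, S., N. Wang, and J. Yang (2024). The endowment model and modern portfolio theory. *Management Sci.* 70, 1554–1579.
- Gourier, E., L. Phalippou, and M. Westerfield (2022). Capital commitment. CEPR Discussion Paper 16910.
- Guasoni, P. and S. Robertson (2012). Portfolios and risk premia for the long run. *Ann. Appl. Probab.* 22, 239–284.
- Havrylenko, Y. (2025). Framework for asset-liability management with fixed-term securities. arXiv:2502.19213.
- Janeček, K. and S. Shreve (2004). Asymptotic analysis for optimal investment and consumption with transaction costs. *Finance Stoch.* 8, 181–206.
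- Kanoria, Y. (2025). Dynamic spatial matching. arXiv:2105.07329.
- Kanoria, Y. (2026). Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087.
- Leighton, T. and P. Shor (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 161–187.
- Mandelbrot, B. (1974). Intermittent turbulence in self-similar cascades. *J. Fluid Mech.* 62, 331–358.
- Rhee, W. and M. Talagrand (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.* 307, 109–125.
- Rogers, L. C. G. (2001). The relaxed investor and parameter uncertainty. *Finance Stoch.* 5, 131–154.
- Shor, P. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6, 179–200.

## A Proofs for Section 3

### Proof of Lemma 3.1

Equation (2.2) can be written as
$$dV=\big((r+\lambda)V-\lambda X-c\big)dt+\Theta\cdot(\gamma\,dt+dW).$$
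Itô's formula and $\lambda(1-w)=0$ give (3.1). Itô's formula also shows that $f^R(V^*)^p/(f(0)^Rv_0^p\,q)$ is the density process of $\hat{\mathbb P}$. Expected utility therefore equals $f(0)^Rv_0^p(1/p-\mathcal L)$, which gives the first claim.

Apply Itô's formula to $q\Xi^p/p+\int_0^\cdot(q/f)\chi^p/p\,dt$ and take expectations at $\tau$ to obtain (3.2). The process $q\Xi+\int_0^\cdot(q/f)\chi\,dt$ is a non-negative local supermartingale, hence a supermartingale. Since $\int_\tau^Tq/f\,dt+q(T)=q(\tau)$, the conditional Jensen inequality gives $\mathcal R_\tau\ge0$. ∎

### Proof of Lemma 3.2

Stopped at $\tau$, the process $\Xi-\int_0^\cdot\Xi/f\,dt$ is a bounded supermartingale. Its martingale part is thus square integrable, and (3.2) applies. The first two estimates follow from (3.2) and $\Lambda(z)\ge C^{-1}\min\{|z-1|,|z-1|^2\}$.

By (3.1) and Doob's inequality, $\hat{\mathbb E}\sup_{t\le\tau}|\Xi-1|\le C\sqrt{\mathcal L}$. Together with the positivity and uniform continuity of the paths of $\psi^*$, this proves the claim about $\hat{\mathbb P}(\tau=T)$.

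On $\{\tau=T\}$, the oscillations over the $n$-th term satisfy
$$\operatorname{osc}_n(Y-\psi^*)\le C\operatorname{osc}_n\Xi+|\Xi(nL)-1|\operatorname{osc}_n\psi^*.$$
By Doob's inequality and Cauchy–Schwarz, the first terms have expected sum at most $C\sqrt{\mathcal L/L}$. The same holds for the second terms, because $\operatorname{osc}_n\psi^*$ has conditional mean at most $C\sqrt L$ on $\{nL<\tau\}$. ∎

### Proof of Lemma 3.3

Up to $\tau$, the process $\log\Xi$ has bounded coefficients, so $1/\zeta\le\Xi\le\zeta$. After $\tau$, liquid wealth receives interest and redemptions and stays above $X(\tau)/(T+1)$. Thus $\Xi(T)$, and $\chi(t)$ for $t>\tau$, are at least $\beta/\zeta$. The integrand of $\mathcal R_\tau$ vanishes on $\{\tau=T\}$. Now use (3.2) and Hölder's inequality. ∎

### Proof of Lemma 3.4

Put $\Gamma(y)=\int_0^yg$. Let $u(\cdot,y)=P_yu_0$ for a real trigonometric polynomial $u_0$ with mean zero. We have $\partial_yP_y=-|\partial_s|P_y$ and $u_{yy}=-u_{ss}$. Integration by parts in $y$ and then in $s$ gives
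$$\langle|\partial_s|\phi,u_0\rangle=\iint g\,h^{-1}u_y\,ds\,dy=-\iint\Gamma\,\nabla(h^{-1})\cdot\nabla u\,ds\,dy.$$
Parseval's identity gives $\iint y|\nabla u|^2=\frac12\|u_0\|^2$. Since $h$ is harmonic, the Laplacian of $h^{-2}$ equals $6|\nabla h^{-1}|^2$, so $m''=6\int|\nabla h^{-1}|^2ds\ge0$. By Cauchy–Schwarz and duality,
$$\|\phi'\|^2=\big\||\partial_s|\phi\big\|^2\le\frac1{12}\int\frac{\Gamma(z)^2}z\,m''(z)\,dz.$$

Next, $m(y)=m(\infty)+\int_y^\infty(z-y)m''(z)\,dz$, with $m(\infty)=(\delta+\nu(\mathbb T))^{-2}$. The contribution of $m(\infty)$ to $\int gm/(4\pi y)\,dy$ is exactly the asserted lower bound. It remains to check that
$$\int_0^z\frac{g(y)(z-y)}{4\pi y}\,dy\ge\frac{\Gamma(z)^2}{48z}\qquad\text{for all }z>0.$$
Both sides vanish for $z\le y_0$. For $z=y_0e^v\in[y_0,y_1]$, put $k=v-1+e^{-v}$, so that $\Gamma(z)=6zk/\pi$. The difference of the two sides is then
$$\frac{3z}{4\pi^2}(v^2-2k-k^2)=\frac{3z}{2\pi^2}e^{-v}(\sinh v-v)\ge0.$$
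For $z>y_1$, the left side increases and the right side decreases. ∎

### Proof of Proposition 3.5

Passing to a subsequence, we may assume $\mathcal L\le CL^2\ell^2$. Take $\delta$ and $\tau$ from Lemma 3.2. Then $\hat{\mathbb E}\int_0^\tau x^2dt\le CL^2\ell^2$. By averaging, there is a deterministic $t_0\in[0,L)$ with
$$\hat{\mathbb E}\sum_{n\ge0:\ t_n<\tau}|x(t_n)|\le C\ell.\tag{A.1}$$

*Step 1: a convex potential.* Take $y_0=L$ and $y_1=1/\ell$. Then
$$\int g\,dy\le C,\qquad\int gy^{-1/2}dy\le C\sqrt\ell,\qquad\int gy^{-3/2}dy\le CL^{-1/2}.\tag{A.2}$$
Let $\varphi$ be a convex $C^3$ function on $\mathbb R$, with bounded first three derivatives, that equals $-\log(\delta+z)$ for $z\ge0$. For a distribution $\nu$ on $\mathbb T$, put
$$\Phi(\nu)=\iint g(y)\,\varphi(P_y\nu(s))\,ds\,dy,\qquad\phi_\nu=\int g(y)P_y\varphi'(P_y\nu)\,dy.$$
Then $|\phi_\nu|\le C$ and $\Phi(\nu+\omega)\ge\Phi(\nu)+\langle\omega,\phi_\nu\rangle$. For positive $\nu$, the function $\phi_\nu$ is the function $\phi$ of Lemma 3.4, and $|\Phi(\nu)|\le C(1+\nu(\mathbb T))$.

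*Step 2: the evolution of the ladder.* For a càdlàg function $z$ on $[0,1]$, define the distribution $dz$ by
$$\langle dz,u\rangle=(z(1)-z(0))u(0)-\int_0^1zu'.$$
The ladder $\nu_n=d[K(t_{n-1}+L\,\cdot)]$ is a positive measure of mass $\psi(t_n)$, and $\nu_{n+1}-\nu_n=d[\psi(t_n+L\,\cdot)]$.

By (3.1) and Lemma 3.2, $dY=(Ya+\psi^*\Delta)\cdot d\hat W+\beta\,dt$ with $\hat{\mathbb E}\int_0^\tau|\beta|\,dt\le C$. Put $x_n(s)=x(t_n+Ls)$ and
$$j_n(s)=\int_{t_n\wedge\tau}^{(t_n+Ls)\wedge\tau}\big((Y-Y_n)a+\psi^*\Delta\big)\cdot d\hat W.$$
Since $Y$ is bounded up to $\tau$, the quantity $(Y-Y_n)^2$ is at most twice the squared martingale increment plus $C\int_{t_n}^{t_{n+1}\wedge\tau}|\beta|\,dt$. Doob's inequality therefore gives
$$\sum_n\hat{\mathbb E}\sup_sj_n(s)^2\le CL.\tag{A.3}$$

On $\{t_n<\tau\}$, let $\tilde\nu_n=\nu_n+\varepsilon Y_n\,dB_n$ and
$$Q_n=\Phi(\tilde\nu_n)-\Phi(\nu_n)-\tfrac14\varepsilon^2Y_n^2\|\phi_{\tilde\nu_n}'\|^2.$$
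Set $Q_n=0$ otherwise. On $\{t_{n+1}<\tau\}$, the difference $\nu_{n+1}-\tilde\nu_n$ equals $d(x_n+j_n)$ plus a measure of total variation $\int_{t_n}^{t_{n+1}}|\beta|\,dt$. Convexity and Young's inequality give
$$\frac{\|x_n+j_n\|^2}{\varepsilon^2Y_n^2}\ge Q_n-\big(\Phi(\nu_{n+1})-\Phi(\nu_n)\big)-Cr_n,\tag{A.4}$$
where $r_n=|x(t_n)|+|x(t_{n+1})|+|j_n(1)|+\int_{t_n}^{t_{n+1}}|\beta|\,dt$.

*Step 3: the mean of $Q_n$.* Condition on $\mathcal F(t_n)$, on the event $\{t_n<\tau\}$. For $y\le y_1$, the variable $P_y(\tilde\nu_n-\nu_n)(s)$ is centered Gaussian. Its variance $\varepsilon^2Y_n^2\coth(2\pi y)$ lies between $\varepsilon^2Y_n^2/(2\pi y)$ and $CL/y$. Taylor's formula and (A.2) give
$$\hat{\mathbb E}_n\Phi(\tilde\nu_n)-\Phi(\nu_n)\ge\varepsilon^2Y_n^2\int\frac{gm}{4\pi y}\,dy-CL,$$
where $m$ is associated with $\nu_n$.

Since $\|\partial_sP_yu\|\le\|u\|/y$, (A.2) also gives $\hat{\mathbb E}_n\|\phi'_{\tilde\nu_n}-\phi'_{\nu_n}\|^2\le C$. Lemma 3.4 and $m\le\delta^{-2}$ give $\|\phi'_{\nu_n}\|\le C\ell$. Hence $\hat{\mathbb E}_n\|\phi'_{\tilde\nu_n}\|^2\le\|\phi'_{\nu_n}\|^2+C\ell$.

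As $Y_n\ge\sqrt\delta/2$, convexity of $z\mapsto z^{-2}$ gives $Y_n^2/(\delta+\psi(t_n))^2\ge1-4\sqrt\delta-C|x(t_n)|$. Applying Lemma 3.4 once more, we obtain
$$\hat{\mathbb E}_nQ_n\ge\frac{3\varepsilon^2(\ell-\log\ell)^2}{4\pi^2}\big(1-4\sqrt\delta-C|x(t_n)|\big)-CL\ell.\tag{A.5}$$
Finally, $\varphi$ is Lipschitz, so (A.2) gives $\hat{\mathbb E}(Q_n^+)^2\le CL\ell$. Thus $\hat{\mathbb E}\max_nQ_n^+\le C\sqrt\ell$.

*Step 4: summation.* Multiply (A.4) by the decreasing weights $q_n=q(t_{n+1}\wedge T)$, and sum over $n$ with $t_{n+1}<\tau$. By Abel summation, (A.1) and (A.3), the terms containing $\Phi$ and $r_n$ have expectation $O(\ell)$. Adding the last non-zero $Q_n$ to the sum costs at most $C\sqrt\ell$, and then (A.5) applies to every term. It follows that
$$L\,\hat{\mathbb E}\sum_{n:\ t_{n+1}<\tau}q_n\frac{\|x_n+j_n\|^2}{Y_n^2}\ge\big((1-4\sqrt\delta)P_\delta-o(1)\big)\frac3{4\pi^2}\mathcal D\varepsilon^4\ell^2.$$
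The same sum with $j_n$ alone is $O(L^2)$ by (A.3). By Minkowski's inequality we may therefore drop $j_n$.

On $[t_n,t_{n+1}]$ we have $q\ge q_n$ and $\psi^*\le Y_n(1+\delta)/(1-\delta)$. Since $R\sigma_\perp^2w=\alpha$, (3.2) gives
$$\mathcal L\ge\frac{\alpha w}2(1+\delta)^{p-2}\,\hat{\mathbb E}\int_0^\tau q\,(x/\psi^*)^2dt.$$
Let $L\downarrow0$ and then $\delta\downarrow0$. ∎

### Proof of Lemma 3.6

Fix an integer $b\ge256$ and $0<\delta\le1/(2\sqrt b)$. Let $H=\lceil\ell/\log b\rceil$. Let $\mathcal I_k$ be the set of $b$-adic subintervals of $[0,1]$ of length $b^{-k}$, and let $I_1,\dots,I_b$ be the children of $I$.

*Step 1: a basis.* Define $e_1,\dots,e_b\in\mathbb R^{b-1}$ by $(e_i)_j=\sqrt2\cos(\pi j(i-\frac12)/b)$. Then
$$\sum_ie_i=0,\qquad\frac1b\sum_ie_ie_i^\top=\mathrm{Id},\qquad e_i\cdot e_{i'}=b1_{\{i=i'\}}-1.$$
Put $E_I=\sum_ie_i1_{I_i}$ and $\bar E_I(s)=|I|^{-1}\int_0^sE_I$. Let $\Omega$ be the diagonal matrix with entries $\omega_j=2b\sin(\pi j/2b)\in[2,2b]$, and let
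$$S_b=\operatorname{tr}\Omega^{-1}=\pi^{-1}\log b+O(1).$$
The function $\bar E_I$ is supported on $I$ and is linear on each child. At the right end of $I_i$, its $j$-th component is $\sqrt2\sin(\pi ji/b)/\omega_j$. Convexity and the orthogonality of the discrete sines give
$$\|v\cdot\bar E_I\|^2\le|I|\,|\Omega^{-1}v|^2,\qquad v\in\mathbb R^{b-1}.\tag{A.6}$$

On an auxiliary space, let $\mathsf B(u,s)$ be a Brownian sheet with time variable $u\ge0$. Put
$$\mathsf B^0=\mathsf B(\cdot,1),\qquad\mathsf B_I=|I|^{-1/2}\int E_I(s)\,\mathsf B(\cdot,ds),\qquad N_I=|I|^{-1/2}\big(\mathsf B(\cdot,I)-\delta|I|\mathsf B^0\big).$$
The processes $\mathsf B^0$ and $\mathsf B_I$ are independent standard Wiener processes. Moreover, $d\langle N_I\rangle\le du$ and
$$N_{[0,1]}=(1-\delta)\mathsf B^0,\qquad|I_i|^{-1/2}N_{I_i}=|I|^{-1/2}(N_I+e_i\cdot\mathsf B_I).\tag{A.7}$$

*Step 2: the cascade.* Let $H'=H+\sqrt H$ and $\kappa_k=\frac32S_b(H'-k)$. Start with $\rho_{[0,1]}=1-\delta$. For $I\in\mathcal I_k$ with $k<H$, set $\rho_{I_i}=\rho_I(1+e_i\cdot\theta_I)$, where $\theta_I(0)=0$ and
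$$d\theta_I=\frac{d\mathsf B_I-\theta_I\,dN_I}{|I|^{1/2}\rho_I}-\frac{\kappa_k(1+z_I)\Omega\theta_I}{|I|\rho_I^2}\,du,\qquad z_I=\frac{|\theta_I|^2}{\delta^2-|\theta_I|^2}.$$
Given the ancestors, this equation has a unique strong solution while $|\theta_I|<\delta$. In that range $|e_i\cdot\theta_I|\le\frac12$, so all $\rho_I$ lie between $L^{1/8}/4$ and $2L^{-1/8}$.

We drop indices and compute drifts in units of $|I|^{-1}\rho_I^{-2}$. The drift of $\theta^\top\Omega^{-1}\theta$ is at most
$$S_b-(2\kappa-1)(1+z)|\theta|^2.$$
We have $(1+z)|\theta|^2=\delta^2z$, $\nabla z=2\delta^{-2}(1+z)^2\theta$ and $|\nabla^2z|\le C(1+z)^3$. Also $\kappa\ge\frac32S_b\sqrt H\to\infty$. For $j\in\{1,2,8\}$, the drift of $z^j$ is therefore at most
$$(1+z)^2z^{j-1}(C+Cz-4\kappa z)\le C'\kappa^{1-j}-\kappa z^j.$$
The case $j=1$ shows that $|\theta_I|$ never reaches $\delta$. By induction on $k$, the whole system is well defined.

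Fix $\bar u>0$. For a family $(\Psi_I)$, write
$$[\Psi]_k=\frac1{\bar u}\,\mathbb E\int_0^{\bar u}\sum_{I\in\mathcal I_k}|I|\Psi_I\,du,\qquad m_k=[\rho^{-2}]_k.$$
All estimates below are uniform in $k$ and $\bar u$. Both test functions above are non-negative and start at zero. Localization therefore gives
$$[\rho^{-2}(1+z)|\theta|^2]_k\le\frac{S_b\,m_k}{2\kappa_k-1},\qquad[\rho^{-2}z^j]_k\le C\kappa_k^{-j}m_k.\tag{A.8}$$
Now $\frac1b\sum_i(1+e_i\cdot\theta)^{-2}\le1+3|\theta|^2+C|\theta|^3$ and $|\theta|^2\le z$. Hence
$$m_{k+1}\le m_k\Big(1+\frac1{H'-k}+C\kappa_k^{-3/2}\Big).$$
Since $\sum_{k<H}\kappa_k^{-3/2}\to0$ and the remaining product telescopes,
$$\kappa_km_k\le(1+o(1))\frac{3S_bH}{2(1-\delta)^2}.\tag{A.9}$$

*Step 3: the transport cost.* Itô's formula and (A.7) show by induction that
$$d\rho_I=|I|^{-1/2}dN_I-\rho_I\,d\mathsf B^0+|I|^{-1}h_I\,du,$$
$$d(\rho_I\theta_I)=|I|^{-1/2}d\mathsf B_I-\rho_I\theta_I\,d\mathsf B^0+|I|^{-1}v_I\,du.$$
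Here $h_{[0,1]}=0$, $h_{I_i}=(h_I+e_i\cdot v_I)/b$, and
$$v_I=v_I^0+h_I\theta_I,\qquad v_I^0=-\rho_I^{-1}\big(\kappa_k(1+z_I)\Omega\theta_I+\iota_I\theta_I\big).$$
The coefficient $\iota_I=1-(2\delta-\delta^2)|I|-(1-\delta)|I|\rho_I$ comes from the covariation and lies in $[-1,1]$.

Since $(1+z)^2|\theta|^2=(1+z)|\theta|^2+\delta^2z^2$, (A.8) and (A.9) give
$$\bar m:=\max_k\,[|\Omega^{-1}v^0|^2]_k\le\max_k\,(\kappa_k+1)^2[\rho^{-2}(1+z)^2|\theta|^2]_k\le(1+o(1))\frac{3S_b^2H}{4(1-\delta)^2}.$$
Furthermore,
$$[h^2]_{k+1}=b^{-2}\big([h^2]_k+[|v|^2]_k\big)\le2b^{-2}[h^2]_k+8\bar m.$$
Thus $[h^2]_k\le9\bar m$, and so $[|\Omega^{-1}v|^2]_k\le(1+2\delta)^2\bar m$.

Let $G(u,\cdot)$ be the distribution function with density $\delta+\rho_I(u)$ on $I\in\mathcal I_H$. With sums over all $I$ of levels below $H$, we have $G=s+\sum_I|I|\rho_I\theta_I\cdot\bar E_I$. Therefore
$$dG=d\mathsf B^H-G\,d\mathsf B^0+J\,du,\qquad J=\sum_Iv_I\cdot\bar E_I,\tag{A.10}$$
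where $\mathsf B^H$ is the linear interpolation of $\mathsf B$ in $s$ with mesh $b^{-H}\le L$.

The summands of $J$ are orthogonal in expectation. For disjoint intervals this is clear. For nested intervals, replace $\mathsf B_I$ by $-\mathsf B_I$, where $I$ is the smaller one. This preserves the law and leaves $N_I,\rho_I,h_I$ and all strict ancestors unchanged. By uniqueness, it changes the sign of $\theta_I$ and hence of $v_I$. From (A.6) we conclude that
$$\frac1{\bar u}\,\mathbb E\int_0^{\bar u}\|J\|^2du\le H(1+2\delta)^2\bar m\le\Big(1+\frac\eta2\Big)\frac{3\ell^2}{4\pi^2},\tag{A.11}$$
if $b$ is large, $\delta$ is small, and then $L$ is small.

We also need a crude bound. With $\bar z=\max_Iz_I$, the recursion for $h_I$ gives $\|J\|_\infty\le C\ell^2L^{-1/8}(1+\bar z)$. Bound $\bar z^8$ by $\sum_Iz_I^8$. By (A.8) and (A.9), its time-averaged mean is at most $C\ell L^{-5/4}$. Hence
$$\frac1{\bar u}\,\mathbb E\int_0^{\bar u}\|J\|_\infty^8du\le CL^{-4}.\tag{A.12}$$

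*Step 4: sampling.* Let $u_n=n\varepsilon^2$, and realize $\varepsilon B_n$ as $\mathsf B(u_{n+1},\cdot)-\mathsf B(u_n,\cdot)$. First take $G_n=G(u_n,\cdot)$. By (A.10), (A.12) and the Burkholder–Davis–Gundy (BDG) inequality,
$$\sum_{n<N}\ \sup_{u\in[u_n,u_{n+1}]}\mathbb E\|G(u)-G_n\|_8^8\le CNL^4.$$
By (A.10), $\xi_n$ is the sum of $\int_{u_n}^{u_{n+1}}J\,du$, the interpolation error of $\varepsilon B_n$, and $-\int_{u_n}^{u_{n+1}}(G-G_n)\,d\mathsf B^0$. The squared norms of the last two terms have expected sum at most $CNL^2$. Cauchy–Schwarz and (A.11) bound the first term, and (3.4) follows.

Finally, replace $G_n$ by its conditional expectation given all the $B_j$. By independence, this depends only on $B_0,\dots,B_{n-1}$. The slope bounds are preserved. The variable $\xi_n$ is replaced by its conditional expectation, so (3.4) is preserved by Jensen's inequality. ∎

### Proof of Proposition 3.7

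On each term, (3.3) is a linear equation, so the strategy is well defined. The process $\tilde x$ is continuous and starts at zero. Up to $\tau$, we have $X\ge(1-w(1+\eta))V$ and
$$d\log Y=a\cdot d\hat W+\sigma_\perp w\,\tilde x\,d\hat W_2+O(1)\,dt.\tag{A.13}$$
Put $A_{-1}(s)=G_{-1}(s)=s$, $B_{-1}=\xi_{-1}=0$ and $Y_{-1}=Y_0$. For $t=t_n+Ls\le\tau$,
$$\frac{\psi(t)}{Y_n}=A_n(s)+\frac{Y_{n-1}}{Y_n}\big(A_{n-1}(1)-A_{n-1}(s)\big).\tag{A.14}$$
We write $Z=O_j(h)$ if $\hat{\mathbb E}\int_0^\tau|Z(t)|^jdt\le Ch^j$.

*Step 1: stopping is rare.* We have $|A_n-G_n|\le\varepsilon\sup|B_n|$, and (A.13) has bounded coefficients. Hence (A.14) gives
$$|\tilde x(t)|\le|G_n(s)-G_{n-1}(s)|+\zeta_n\sqrt L,$$
where $\zeta_n$ does not depend on $s$ and has moments bounded uniformly in $n$ and $L$. By (3.4), $\tilde x=O_8(\sqrt L)$.

By the slope bound, $\|G_n-G_{n-1}\|_\infty\ge\eta/2$ forces $\|G_n-G_{n-1}\|_8^8\ge L^{1/8}/C$. Markov's inequality and a union bound show that $|\tilde x|$ reaches $\eta$ by time $\tau$ with probability at most $CL^{23/8}$. By (3.3) and BDG, $|\Xi-1|$ does so with probability at most $CL^4$. The last term in Lemma 3.3 is therefore $O(L^{69/32})=o(L^2)$.

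*Step 2: the tracking error.* Since $G_n'\ge\delta$,
$$0\le A_n(s)-G_n(s)-\varepsilon B_n(s)\le\max_{s'\le s}\big(\varepsilon(B_n(s')-B_n(s))-\delta(s-s')\big).$$
For each $s$, including $s=1$, the right side is stochastically dominated by an exponential variable with mean $\varepsilon^2/(2\delta)$.

By BDG and Step 1, integrals of $\tilde x\,d\hat W_2$ within one term are $O_8(L)$. Thus (A.13) gives
$$Y(t)/Y_n=1+\varepsilon B_n(s)+O_4(L),\qquad Y_{n-1}/Y_n=1-\varepsilon B_{n-1}(1)+O_4(L).$$
Inserting these estimates in (A.14) yields
$$\psi(t)/Y_n=1+\varepsilon B_n(s)+\xi_{n-1}(s)+O_2(L).$$
Since $\tilde x\,(Y/Y_n-1)=O_2(L)$, we obtain $\tilde x(t)=\xi_{n-1}(s)+O_2(L)$.

The function $q$ decreases, and (3.4) holds for every $N$. Abel summation therefore gives
$$\hat{\mathbb E}\int_0^\tau q\,\tilde x^2dt\le(1+\eta+o(1))\frac3{4\pi^2}\mathcal D\varepsilon^4\ell^2.$$
Lemma 3.3 and $\Xi^p\le(1-\eta)^{-|p|}$ complete the proof. ∎

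### Proof of Lemma 3.8

We use the following theorem of Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988).

> Draw two independent samples of $n$ uniform points in the unit square. Match as many points of the first sample as possible to distinct points of the second that lie above and to their right. With probability tending to one, the number of unmatched points lies between two positive constant multiples of $\sqrt n\log^{3/4}n$.

*Step 1: a Gaussian version.* We claim that independent Brownian bridges $\beta_i$ satisfy
$$\mathbb E\max_{1\ge s_1\ge\dots\ge s_N\ge0}\ \sum_{i=1}^N\beta_i(s_i)\asymp\sqrt N\log^{3/4}(2N).\tag{A.15}$$

By Hall's theorem, the number of unmatched points of the first sample is its maximal excess over the second sample on an upper set of the square. Moving one point changes this number by at most one, so its variance is $O(n)$. Its mean is thus of order $\sqrt n\log^{3/4}n$. Replacing the samples by Poisson processes of intensity $n$ changes the mean by $O(\sqrt n)$. Call the resulting mean $D_n$.

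For a symmetric variable $Z$, put independent copies of $Z$ in the cells of an $N\times N$ grid. Let $\mathcal G(Z)$ be the expected maximal sum over upper sets of cells. Let $Z_\nu$ be the difference of two independent Poisson variables with mean $\nu$. An upper set of the square cuts at most $2N$ cells, so
$$\mathcal G(Z_\nu)\le D_{\nu N^2}\le\mathcal G(Z_\nu)+2N\,\mathbb E[\text{largest cell count}].$$

Let $\mathsf g$ be standard normal. For $\nu=N^4$, the Berry–Esseen bound in Wasserstein distance couples $Z_\nu$ to $\sqrt{2\nu}\,\mathsf g$ with bounded mean error. Hence $\sqrt{2\nu}\,\mathcal G(\mathsf g)\le D_{N^6}+CN^2$, which gives $\mathcal G(\mathsf g)\le CN\log^{3/4}N$.

For $\nu=\lceil\log N\rceil$, the largest cell count has mean $O(\log N)$. Thus $\mathcal G(Z_\nu)\ge C^{-1}N\log^{5/4}N$ for large $N$. Truncating $Z_\nu$ at a large multiple of $\nu$ changes $\mathcal G$ by $O(1)$. By Bernstein's inequality, the truncated modulus is stochastically dominated by $C\sqrt\nu(1+|\mathsf g|)$. The contraction principle for symmetric variables then gives $\mathcal G(Z_\nu)\le C\sqrt\nu\,\mathcal G(\mathsf g)+C$. Hence $\mathcal G(\mathsf g)\asymp N\log^{3/4}N$.

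The quantity $\mathcal G(\mathsf g)/\sqrt N$ is the left side of (A.15) with Wiener processes in place of bridges and with $s_i\in N^{-1}\mathbb Z$. Removing the grid changes it by $O(\sqrt{N\log N})$. Passing to bridges changes it by $O(\sqrt N)$, by Abel summation and Doob's inequality. This proves (A.15).

*Step 2: reduction to bridges.* Let $\psi^+(t)=\psi^*(L\lceil t/L\rceil)$. Its moving average $\overline{\psi^+}$ is the linear interpolation of $\psi^*$ on $L\mathbb Z$. The bridges $\beta_n(s)=B_n(s)-sB_n(1)$ are independent of the grid values of $\psi^*$. By Taylor expansion,
$$\psi^*(nL+Ls)-\overline{\psi^+}(nL+Ls)=\varepsilon\psi^*(nL)\beta_n(s)+O(\zeta_nL),$$
uniformly in $s$.

The Brownian modulus of continuity gives $\sup|\psi^+-\psi^*|\le\zeta\sqrt{L\ell}$. Also $\sup_u|L^{-1}\int_0^u(\psi^+-\psi^*)|\le\zeta$, because at grid points this expression equals $\int_0^u(t/L-\lfloor t/L\rfloor)\,d\psi^*(t)$. Write $u_i=L(n_i+s_i)$ with $s_i\in[0,1)$. Applying (3.5) to $\psi^+-\psi^*$ and using $k\le j\le C/L$, we get
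$$|\mathcal E(\psi^*)-\Sigma|\le\zeta\sqrt{(k+1)\ell},\qquad\Sigma=\varepsilon\sum_i\psi^*(n_iL)\beta_{n_i}(s_i).$$

*Step 3: part (a).* The sequence $i-u_i/L$ is non-decreasing with values in $[0,k]$. Grouping indices by its ceiling splits the chain into at most $k+2$ runs. In each run, the $n_i$ are consecutive and the $s_i$ are non-increasing.

Condition on the grid values of $\psi^*$. For runs with a given start and length $N'$, the largest absolute contribution to $\Sigma$ has mean at most $C(\max\psi^*)\sqrt{LN'}\,\ell^{3/4}$. This follows from (A.15) and the Sudakov–Fernique inequality. Apply Gaussian concentration and a union bound over the $O(L^{-2})$ starts and lengths. Every run of length $N'$ then contributes at most $\zeta\sqrt{LN'}\,\ell^{3/4}$. The lengths sum to $j\le C/L$, so Cauchy–Schwarz proves (a).

*Step 4: part (b).* Split the first $\lfloor T/L\rfloor$ terms into $m$ blocks of nearly equal length. In each block, choose one point per term, with non-increasing phases that minimize the block's contribution to $\Sigma$. Add the right endpoint of every block, where the bridges vanish. This gives a chain with $k=m$.

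By (A.15) and Sudakov–Fernique, the conditional mean of $\Sigma$ is at most $-c_1(\min\psi^*)\sqrt m\,\ell^{3/4}$. By Gaussian concentration, $\Sigma$ lies within $\zeta$ of that mean. Step 2 now gives (b). ∎

### Proof of Proposition 3.9

*Lower bound.* We may assume $\mathcal L\le L\ell^{3/2}$. Use Lemma 3.2 with $P_\delta\ge1/2$. Take the chain of Lemma 3.8(b), which ends at $T'=L\lfloor T/L\rfloor$. Since $K$ is non-decreasing and $\psi\le Y$,
$$\frac1L\int_0^{T'}\psi\,dt\le K(T')-K(-L)\le Y(0)+\sum_iY(u_i).$$
By (3.5), on $\{\tau=T\}$ we obtain
$$\frac1L\int_0^{T'}(Y-\psi)\,dt\ge c_1\sqrt{\delta m}\,\ell^{3/4}-C(m+1)-\zeta\sqrt{m\ell}-6\operatorname{Osc}(Y-\psi^*).$$
Choose $m=\lceil c_2\ell^{3/2}\rceil$ with $c_2>0$ small. The first two terms together are then at least $\ell^{3/2}/C$. The last two have expectation $O(\ell^{5/4})$ on $\{\tau=T\}$. Since (3.2) gives $\mathcal L\ge C^{-1}\hat{\mathbb E}\int_0^\tau(Y-\psi)\,dt$, the lower bound follows.

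*Upper bound, Step 1: the rule.* Put $Z=Y-\bar Y/2$. Let $M(t)=0$ for $t<0$, and otherwise
$$M(t)=\inf\Big\{\sum_iZ(u_i)^+:\ \text{finitely many intervals }[u_i-L,u_i)\text{ cover }[0,t]\Big\}.$$
Only irredundant covers matter. For $t\le T-L$, these are chains with $t<u_j\le t+L$. Thus $M(t-L)$ depends only on $Y$ up to time $t$. The function $M$ is non-decreasing and right-continuous. Adding one interval to a cover shows that
$$U(t):=Z(t)^+-M(t)+M(t-L)\in[0,Z(t)^+].$$
For a constant $C_0\ge1$, define
$$\tilde K(t)=M(t-L)+Y(t)+\frac1{2L}\int_0^{t-L}Y,\qquad K(t)=(1-3C_0L\ell)\sup_{-L\le t'\le t}\tilde K(t').$$
The resulting $\psi$ is a non-anticipative functional of $Y=\Xi\psi^*$ and is Lipschitz in the supremum norm. Hence (3.3) has a unique solution. Let $\tau$ be the first time $t$, capped at $T$, at which
$$|\log Y(t)-\log Y(t')|\ge\frac{t-t'}{10L}+C_0L\ell\quad\text{for some }t'\in[t-2L,t].$$

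*Step 2: solvency.* For $t\le\tau$ and $t'\in[t-2L,t]$, we have $Y(t')/Y(t)\in[3/4,4/3]$. Hence $Y/3\le Z\le5Y/8$ up to $\tau$, and
$$\tilde K(t)-\tilde K(t-L)=Y(t)-U(t-L)>0.$$
The supremum defining $K(t)$ may thus be restricted to $t'\in[t-L,t]$. For such $t'$,
$$\tilde K(t')-\tilde K(t)\le Y(t)\Big(\frac{t-t'}{5L}+2C_0L\ell-\frac{3(t-t')}{8L}\Big)\le2C_0L\ell\,Y(t).$$
It follows that, up to $\tau$,
$$C_0L\ell\le\frac XV=-\tilde x\le\min\Big\{1,\ \frac{U(t-L)}{Y(t)}+CL\ell\Big\}.\tag{A.16}$$

In particular, $\log Y$ has bounded coefficients up to $\tau$, with bounds independent of $C_0$. Apply the exponential martingale inequality from each starting point in $L^2\mathbb Z$ and take a union bound. This gives $\hat{\mathbb P}(\tau<T)\le CL^{c_3C_0-2}$, with $c_3>0$ independent of $C_0$. Choose $C_0$ so large that $L^{-|p|}\hat{\mathbb P}(\tau<T)^{3/4}\le CL$. Lemma 3.3 with $\beta=L$ yields
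$$\mathcal L\le\hat{\mathbb E}[\zeta\mathcal B]+CL,\qquad\mathcal B=\int_0^\tau|\tilde x|\,dt.$$

*Step 3: the idle cash.* Work on $\{\tau=T\}$. Every chain satisfies $\sum_iZ(u_i)=\mathcal E(Y)+\frac12\sum_i\bar Y(u_i)$. Use (3.5) and Lemma 3.8(a), and minimize $\frac k2\min Y-\zeta\sqrt{k+1}\,\ell^{3/4}$ over $k$. For $0\le t\le T-L$, this gives
$$M(t)\ge\frac1{2L}\int_0^tY-\zeta\ell^{3/2}-6\operatorname{Osc}(Y-\psi^*).$$
Moreover,
$$\int_0^TU(t-L)\,dt=\int_{-L}^{T-L}Z-\int_{T-2L}^{T-L}M,\qquad\int_{-L}^{T-L}Z\le\frac12\int_0^TY+\zeta L.$$
Since $\operatorname{Osc}(\psi^*)\le\zeta L^{-1/2}$, we also have $\operatorname{Osc}(Y-\psi^*)\le\zeta\Upsilon$, where
$$\Upsilon=\operatorname{Osc}\big(\log\Xi(\cdot\wedge\tau)\big)+L^{-1/2}\sup_{t\le\tau}|\log\Xi(t)|.$$
Together with (A.16), these estimates give
$$\mathcal B\le\zeta L(\ell^{3/2}+\Upsilon)+T1_{\{\tau<T\}}.\tag{A.17}$$

By (3.3), $|\tilde x|\le1$ and Doob's inequality, $\hat{\mathbb E}\Upsilon^2\le CL^{-1}\hat{\mathbb E}\mathcal B$. Taking expectations in (A.17), we get
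$$\hat{\mathbb E}\mathcal B\le CL\ell^{3/2}+C(L\,\hat{\mathbb E}\mathcal B)^{1/2},$$
so $\hat{\mathbb E}\mathcal B\le CL\ell^{3/2}$. A second use of (A.17) gives $\hat{\mathbb E}[\zeta\mathcal B]\le CL\ell^{3/2}$. ∎

## B Proofs for Section 4

### Proof of Corollary 4.1

We have $f(0)=e^{\varrho T}+\int_0^Te^{\varrho t}dt$ and $q(t)=e^{\varrho t}f(t)/f(0)$. Hence $\partial_\varrho\log f(0)=\mathcal D$. In both regimes, $\partial\varrho/\partial\mu_F=pw/R$. The wealth equivalent $f(0)^{R/p}v_0$ of the benchmark therefore has logarithmic derivative $w\mathcal D$ in $\mu_F$. Thus $\mathcal P(L)\sim\mathcal C(L)/(w\mathcal D)$, and Theorem 3.10 applies. ∎

### Proof of Proposition 4.2

We may assume $\mathcal L\to0$. Use Lemma 3.2 with $P_\delta\ge1/2$, and let $h=L/n_0$. The holding $\psi$ is constant on each $[ih,(i+1)h)$. Let $E$ be the union of the first halves of those intervals that lie in $[0,T]$. Then
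$$\int_0^T|x|\,dt\ge\int_E|\psi^*(t+h/2)-\psi^*(t)|\,dt-L\operatorname{Osc}(Y-\psi^*).$$
By the law of large numbers, $h^{-1/2}$ times the integral over $E$ converges in probability to a positive multiple of $\int_0^T\psi^*dt$. On $\{\tau=T\}$, the last term has expectation $O(\sqrt{L\mathcal L})=o(\sqrt L)$. Hence $\hat{\mathbb E}\int_0^\tau|x|\,dt\ge\sqrt L/C$.

By (3.2), $\mathcal L\ge C^{-1}\hat{\mathbb E}\int_0^\tau x^2dt$ in the interior regime, and $\mathcal L\ge C^{-1}\hat{\mathbb E}\int_0^\tau|x|\,dt$ in the binding regime. Both claims follow. ∎
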